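# Approximate Thompson Sampling for Multinomial Logit Contextual Bandits: A Characterization by Convex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) for the multinomial logit contextual bandit has $\widetilde{\mathcal O}(d\sqrt T)$ Bayesian regret when it samples from the exact posterior, which has no closed form. We study which substitutes for the posterior keep this guarantee. We consider samplers that depend only on the informative observations and are at most polylogarithmically wider than the posterior. The assortment size is fixed, features are $\ell_1$-bounded, and contexts may depend on past choices.

For a bounded log-concave product prior, we prove that three properties are equivalent:

1. TS has regret $\mathrm{poly}(d)\,T^{1-b}$ from every history, for some $b>0$.
2. The sampler dominates the posterior in a relaxed convex order.
3. Optimistic sampling with polynomially many draws has regret $\widetilde{\mathcal O}(d\sqrt T)$ from every history.

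For samplers that treat independent subproblems independently, we prove a dichotomy under bounded or Gaussian priors. If the draw is always distributed as an exact posterior draw plus conditionally mean-zero noise, one draw per round gives regret $\widetilde{\mathcal O}(d\sqrt T)$, plus $d^2(dT)^{o(1)}$ under a Gaussian prior. If this fails on even one dataset, the regret is $\Omega(T)$ on an instance with $d=\mathcal O(\log T)$ and $\mathrm{poly}(T)$ items.

## 1 Introduction

Thompson sampling (TS) draws a parameter from the posterior distribution and takes the action that is best for that draw. Its Bayesian analysis rests on one identity: given the past, the draw and the true parameter have the same law [19]. Outside conjugate models, implementations usually replace the posterior by an approximation [7], and the identity is lost.

The multinomial logit (MNL) contextual bandit is a basic example. In each of $T$ rounds, a seller offers at most $K$ of $N$ items, each described by $d$ features, and observes the customer's choice. Oh and Iyengar [14] gave two TS algorithms for it. The first assumes access to the exact posterior and has $\widetilde{\mathcal O}(d\sqrt T)$ Bayesian regret. The second uses an inflated Gaussian and *optimistic sampling*, which scores each item by its largest utility among $M$ draws. It has $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ worst-case regret.

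These results raise two questions. What must a sampler share with the posterior to retain the first guarantee? And which errors can optimistic sampling repair?

We answer both in terms of the convex order. A sampler $P$ dominates the posterior $Q$ in this order if $\mathbb E_Qh\le\mathbb E_Ph$ for every convex $h$. Let $\varepsilon_\Lambda$ be the largest violation of the weaker inequality $\mathbb E_Qh\le\Lambda\,\mathbb E_Ph$ over nonnegative, 1-Lipschitz convex functions, capped at 1. The results below concern samplers that are functions of the informative data, under the assumptions of Section 3, with $K$ fixed. The upper bounds require the sampler to be at most polylogarithmically wider than the posterior.

(a) For a bounded prior, the regret with $M$ draws, in the worst case over histories and contexts, is at least of order $T\varepsilon_{4MT}$ and at most $T\varepsilon_M+\widetilde{\mathcal O}(d\sqrt T)$ (Theorems 1 and 2).

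(b) Consequently, for a bounded prior, a sampler has a polynomial sublinear regret bound from every history exactly when $\varepsilon_\Lambda$ decays polynomially. Optimistic sampling with polynomially many draws improves *any* such bound to $\widetilde{\mathcal O}(d\sqrt T)$ (Theorem 3).

(c) For *separable* samplers, which treat independent subproblems independently, exact convex order is necessary and sufficient under bounded or Gaussian priors. A violation on one dataset forces linear regret in dimension $\mathcal O(\log MT)$, with polynomially many items and contexts that react once to the observed choices (Theorem 4 and Corollary 1).

For example, multiply the deviation of an exact posterior draw from its mean by a constant $a$. Every $a\ge1$ keeps the $\widetilde{\mathcal O}(d\sqrt T)$ leading term, and every $a\in[0,1)$ gives linear regret on some instance. Matching the posterior mean and covariance exactly does not suffice either.

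To our knowledge, these are the first necessary and sufficient conditions on a general approximate posterior for TS to retain its Bayesian regret guarantee.

## 2 Related Work

The MNL bandit was studied without contexts in [2, 3] and with contexts in [8, 14]. The bounds in [14] grow with the inverse of a curvature constant $\kappa$. The upper confidence bound algorithms of [11, 12] remove $\kappa$ from the leading term. Our leading term is also free of $\kappa$ and $K$, and it holds for a whole class of samplers.

Work on approximate TS has mostly measured error by a distance or divergence. Phan et al. [17] construct approximations with small constant $\alpha$-divergence and linear regret. Langevin samplers are analyzed in [13], and [18] bounds the regret of approximate TS through a Hellinger distance between action distributions. In [5], a Laplace approximation is shown to stall in a scalar logistic model. These works give sufficient conditions or particular failures. Our lower bounds apply to every sampler in the stated classes that violates our condition.

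The sufficiency of convex domination has precedents. Osband et al. [15] use the increasing convex order, which they call stochastic optimism, to analyze randomized value functions. Convexity of the optimal value is central to the analyses of linear TS in [1, 9]. In [16], the shortfall of a sample is bounded through the fluctuation of the sampled optimal value, an idea we also use. The optimal MNL revenue is not convex, so we first show that its excess over any level is comparable to a convex function. The information-theoretic part of our proof follows the approach of [20].

The closest lower bound is that of Hamidi and Bayati [10]. They show that misspecified linear TS can have linear regret for an exponentially long time. They replicate a small bias over independent blocks and then offer an uninformative action. We borrow both devices. The new step is to encode an arbitrary convex test function as a set of items, which makes the necessary condition meet the sufficient one.

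## 3 Problem Formulation

### 3.1 Notations

We write $\|x\|_A=\sqrt{x^\top Ax}$ and $a_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive universal constants, and $\widetilde{\mathcal O}$ hides polylogarithmic factors in $d$, $M$ and $T$.

Let $\mathcal C$ be the set of nonnegative convex functions on $\mathbb R^d$ that are 1-Lipschitz for $\|\cdot\|_\infty$. A function is *polyhedral* if it has the form $\max_{l\le L}(x_l^\top\theta-\tau_l)$ with $\|x_l\|_1\le1$. Every member of $\mathcal C$ is an increasing limit of nonnegative polyhedral functions.

For distributions with finite means, $Q\preceq_{\rm cx}P$ means that $\mathbb E_Qf\le\mathbb E_Pf$ for all convex $f:\mathbb R^d\to\mathbb R$. We use two classical results.

- **Strassen's theorem [21].** $Q\preceq_{\rm cx}P$ if and only if there is a coupling of $\theta\sim Q$ and $\widetilde\theta\sim P$ with $\mathbb E[\widetilde\theta\mid\theta]=\theta$.
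- **Borell's lemma [4].** If $X$ is a log-concave random vector and $\|\cdot\|$ is a seminorm, then $\mathbb P(\|X\|>a\,\mathbb E\|X\|)\le Ce^{-ca}$ for all $a>0$.

### 3.2 MNL Contextual Bandits

A parameter $\theta^*\in\mathbb R^d$ is drawn from a known prior. The context in round $t$ is a finite list of items with features $x_{ti}$ and revenues $r_{ti}$. It may depend on earlier contexts, assortments and choices, and on independent randomness. Index $0$ is the outside option, with zero feature, revenue and utility.

For an assortment $S$ with $|S|\le K$ and a utility vector $u$, define

$$p_i(S,u)=\frac{e^{u_i}}{1+\sum_{k\in S}e^{u_k}},\qquad R_t(S,u)=\sum_{i\in S}r_{ti}\,p_i(S,u),\qquad J_t(u)=\max_{|S|\le K}R_t(S,u).$$

We write $\theta$ in place of $u$ when $u_i=x_{ti}^\top\theta$. The learner offers $S_t$, and the customer chooses $i\in S_t\cup\{0\}$ with probability $p_i(S_t,\theta^*)$. The Bayesian regret is

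$$\mathcal R_{\rm Bayes}(T)=\sum_{t=1}^T\mathbb E\big[J_t(\theta^*)-R_t(S_t,\theta^*)\big].$$

We will often use the identity

$$R_t(S,u)-z=\frac{\sum_{i\in S}(r_{ti}-z)e^{u_i}-z}{1+\sum_{i\in S}e^{u_i}}.\tag{1}$$

The *dataset* $\mathcal D_t$ lists the offered features and the choice for each round before $t$. It omits rounds in which all offered features are zero, since they carry no information. Let $\mathcal F_t$ be the observed history, including the context of round $t$. Given $\mathcal F_t$, the law of $\theta^*$ is the posterior $Q_{\mathcal D_t}$. We denote the mean and covariance of $Q_{\mathcal D}$ by $\bar\theta_{\mathcal D}$ and $\Sigma_{\mathcal D}$.

A run is *started from* $\mathcal D$ if $\mathcal D_1=\mathcal D$ and $\theta^*\sim Q_{\mathcal D}$. Unless stated otherwise, runs start from the empty dataset.

### 3.3 Assumptions

**Assumption 1.** *For all $t$ and $i$, $\|x_{ti}\|_1\le1$ and $r_{ti}\in[0,1]$.*

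**Assumption 2.** *The prior is $\nu^{\otimes d}$. Either $\nu$ is a log-concave density on $[-1,1]$ (a bounded prior), or $\nu=\mathcal N(0,1/\lambda)$ with $\lambda\ge1$ (a Gaussian prior).*

Both assumptions are in force throughout. The MNL likelihood is log-concave, so every posterior is log-concave.

A *sampler* assigns a distribution $P_{\mathcal D}$ on $\mathbb R^d$ to each dataset $\mathcal D$. It does not see the current context, the round number or its earlier draws. A very diffuse sampler can dominate the posterior while ignoring the data, so the upper bounds need one more assumption. Let

$$|v|_{\mathcal D}=\max\big\{d^{-1/2}\|v\|_{\Sigma_{\mathcal D}^{-1}},\ \|v\|_\infty\big\}.$$

**Assumption 3 (width $\alpha$).** *For every dataset, $\mathbb E_{P_{\mathcal D}}\exp(|\theta-\bar\theta_{\mathcal D}|_{\mathcal D}/\alpha)\le2$.*

The posterior itself has width $C\log(2d)$. Indeed, its coordinates have variance at most 1, by boundedness or by the Brascamp–Lieb inequality [6]. Borell's lemma then gives $\mathbb E|\theta-\bar\theta_{\mathcal D}|_{\mathcal D}\le C\log(2d)$, and a second application gives the exponential moment.

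We always take $\alpha\ge C_0\log(2d)$ for a sufficiently large universal $C_0$, so that the posterior satisfies the same inequality. A sampler defined in all dimensions is *narrow* if $\alpha$ can be taken polylogarithmic in $d$.

## 4 Algorithm: TS-MNL with a General Sampler

Algorithm 1 contains both algorithms of [14]. Their first algorithm has $P_{\mathcal D}=Q_{\mathcal D}$ and $M=1$. Their second uses a Gaussian sampler and $M=\mathcal O(\log 2K)$.

---

**Algorithm 1** TS-MNL with a general sampler

1. **Input:** sampler $P$, sample size $M$
2. **for** $t=1$ to $T$ **do**
3. &emsp;Observe the context
4. &emsp;Draw $\widetilde\theta_t^{(1)},\dots,\widetilde\theta_t^{(M)}$ independently from $P_{\mathcal D_t}$
5. &emsp;Set $\widetilde u_{ti}=\max_j x_{ti}^\top\widetilde\theta_t^{(j)}$ for each item $i$
6. &emsp;Offer $S_t\in\arg\max_{|S|\le K}R_t(S,\widetilde u_t)$ and update the dataset
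7. **end for**

---

### 4.1 Bayesian Regret of TS-MNL with a General Sampler

**Definition 1.** *For $\Lambda\ge1$, the convex deficiency of the sampler at $\mathcal D$ is*

$$\varepsilon_\Lambda(\mathcal D)=\min\Big\{1,\ \sup_{h\in\mathcal C}\big(\mathbb E_{Q_{\mathcal D}}h-\Lambda\,\mathbb E_{P_{\mathcal D}}h\big)\Big\}.$$

The deficiency is nonnegative and nonincreasing in $\Lambda$. If $P_{\mathcal D}$ has a finite mean, then $\varepsilon_1(\mathcal D)=0$ exactly when $Q_{\mathcal D}\preceq_{\rm cx}P_{\mathcal D}$. To see this, test with $(f+b)_+$ for a Lipschitz convex $f$ and let $b\to\infty$. Then approximate a general convex function from below.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $T\ge2$, $\Lambda\ge M\ge1$ and $\ell=\log(2dMT)$. Let $U=1$ for a bounded prior and $U=2\sqrt\ell$ for a Gaussian prior. Then Algorithm 1 satisfies*

$$\mathcal R_{\rm Bayes}(T)\le\sum_{t=1}^T\mathbb E\,\varepsilon_\Lambda(\mathcal D_t)+C\,\frac\Lambda M\Big(\alpha^2\ell^{5/2}d\sqrt T+\alpha^3\ell^4e^{4U}K^2d^2\Big).$$

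*For a bounded prior, the same bound holds from every starting dataset.*

The bound is free of $N$. If the sampler dominates the posterior in convex order, the first sum vanishes with $\Lambda=M=1$. Each increase of $M$ permits the same proportional increase of $\Lambda$, and $M$ otherwise enters only through $\ell$.

If $J_t$ were convex, convex order would give $\mathbb E J_t(\theta^*)\le\mathbb EJ_t(\widetilde\theta_t)$ at once. However, $J_t$ is bounded, so it is convex only when it is constant. We handle this with the following known monotonicity property.

**Lemma 1** (cf. [2, 14]). *If $-\infty\le u_i\le u_i'<\infty$ for all items $i$, then $J_t(u)\le J_t(u')$.*

**Lemma 2.** *Fix a context, a level $z\ge0$ and a nonempty bounded set $G\subset\mathbb R^d$. There is $h\in\mathcal C$ such that $h\ge(J_t-z)_+$ on $G$ and, for all $\theta\in\mathbb R^d$,*

$$h(\theta)\le\Big(1+\sup_{\theta'\in G}\|\theta-\theta'\|_\infty\Big)\big(J_t(\theta)-z\big)_+.$$

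The loss in Lemma 2 is linear in the range of the utilities and does not depend on $K$. We apply it with $z$ equal to the best optimal revenue among the $M$ draws. This compares the excess of $J_t(\theta^*)$ over $z$ with the excess of one further draw, and exchangeability bounds the latter with a factor $1/M$. The proofs are in Appendices A and B.

## 5 Regret Lower Bound

We now show that the deficiency cannot be avoided. The next lemma turns a convex function into a context. Under this context, the learner receives no information while the function is negative at its draws.

**Lemma 3.** *Let $f(\theta)=\max_{l\le L}(x_l^\top\theta-\tau_l)$ be polyhedral and let $B\ge0$. There is a context with $L+K$ items, including a set $S_0$ of $K$ items with zero features, with the following properties.*

*(i) If $f<0$ at all $M$ draws, Algorithm 1 offers $S_0$.*

*(ii) If $\max_l|x_l^\top\theta|\le B$, then*

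$$J_t(\theta)-R_t(S_0,\theta)\ge\frac{e^{-2B-1}}{(K+1)^2}\min\{f(\theta)_+,1\}.$$

**Theorem 2.** *Suppose the prior is bounded. For every sampler, dataset $\mathcal D$ and integers $M,T\ge1$, there is a single context such that, when it is repeated in every round, Algorithm 1 started from $\mathcal D$ satisfies*

$$\mathcal R_{\rm Bayes}(T)\ge\frac{T\,\varepsilon_{4MT}(\mathcal D)}{400(K+1)^2}.$$

Theorem 2 does not need Assumption 3. Together, the two theorems give our first characterization. Let $\mathcal R^\dagger_M(d,T)$ be the supremum of the Bayesian regret of Algorithm 1 over all starting datasets and context processes in dimension $d$.

**Theorem 3.** *Fix $K$, a bounded prior and a narrow sampler that does not depend on $T$. The following are equivalent.*

*(i) There are $A,a,b>0$ with $\mathcal R_1^\dagger(d,T)\le Ad^aT^{1-b}$ for all $d$ and $T$.*

*(ii) There are $A,a,b>0$ with $\varepsilon_\Lambda(\mathcal D)\le Ad^a\Lambda^{-b}$ for all $d$, all datasets in dimension $d$ and all $\Lambda\ge1$.*

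*(iii) There is a polynomially bounded $M=M(d,T)$ with $\mathcal R_M^\dagger(d,T)=\widetilde{\mathcal O}(d\sqrt T)$.*

Oh and Iyengar introduced optimistic sampling to avoid an exponential dependence on $K$ in their analysis. Theorem 3 gives it a broader role: within this class, it upgrades every polynomial guarantee to the rate known for exact TS. The proofs are in Appendix C.

**Remark 1.** For bounded priors, Theorems 1–3 do not use the product structure. Replace both $\|\cdot\|_1$ and $\|\cdot\|_\infty$ by $\|\cdot\|_2$. The same proofs then cover every log-concave prior density on the Euclidean unit ball, which is the normalization of [14].

## 6 TS-MNL with Separable Samplers

Many approximations are fixed recipes that split when the inference problem splits.

**Definition 2.** *A sampler defined in all dimensions is separable if it has the following property. Suppose the coordinates are partitioned into blocks, and each round of $\mathcal D$ has all its features supported in one block. Then $P_{\mathcal D}$ is the product of the distributions that the sampler assigns to the blocks, each in its own dimension and with its own rounds.*

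The posterior is separable. So are its moment-matched Gaussian, its dilations about the mean, and posteriors with a tempered likelihood. Under a Gaussian prior, so is the Laplace approximation with any fixed inflation factor.

### 6.1 Bayesian Regret of Separable Samplers

For separable samplers, the slack $\Lambda$ is of no help, and the failure occurs from the empty dataset.

**Theorem 4.** *Consider a separable sampler and a bounded or Gaussian prior. Suppose that for some dataset $\mathcal D_0$, in some dimension, $\varepsilon_1(\mathcal D_0)>0$ and $\mathbb E_{P_{\mathcal D_0}}e^{a\|\theta\|_\infty}<\infty$ for some $a>0$. Then there are $A,\eta>0$, independent of $d$, $M$ and $T$, with the following property. Whenever $\min\{d,T\}\ge A\log(2MT)$, some context process with at most $(2MT)^A$ items per round gives*

$$\mathcal R_{\rm Bayes}(T)\ge\eta T.$$

*For a bounded prior, one may take $\eta=10^{-4}\varepsilon_1(\mathcal D_0)/(K+1)^2$. If $P_{\mathcal D_0}$ and $Q_{\mathcal D_0}$ have different means, $K+1$ items suffice, possibly with different $A$ and $\eta$.*

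In particular, optimistic sampling cannot repair such a sampler unless $MT$ is exponential in $d$.

**Corollary 1.** *Fix $K$, a bounded or Gaussian prior and a narrow separable sampler, and let $M=1$. Exactly one of the following holds.*

*(a) $Q_{\mathcal D}\preceq_{\rm cx}P_{\mathcal D}$ for every dataset. For every context process, the regret is $\widetilde{\mathcal O}(d\sqrt T)$ under a bounded prior, and $\widetilde{\mathcal O}(d\sqrt T)+d^2(dT)^{o(1)}$ under a Gaussian prior.*

*(b) Convex order fails for some dataset. For every large $T$, the regret is $\Omega(T)$ on an instance with $d=\mathcal O(\log T)$.*

*Moreover, suppose the prior is bounded, and let $\bar\varepsilon$ be the supremum of $\varepsilon_1$ over all dimensions and datasets. If $d\to\infty$ with $T\ge d^3$ and $\log T=o(d)$, then every limit point of $\sup\mathcal R_{\rm Bayes}(T)/T$ lies in $[c\bar\varepsilon/K^2,\ \bar\varepsilon]$. The supremum is over context processes.*

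By Strassen's theorem, case (a) says that the draw is distributed as an exact posterior draw plus conditionally mean-zero noise. The last statement identifies the deficiency as the limiting regret per round, up to a factor depending only on $K$.

### 6.2 Examples

**Corollary 2.** *Theorem 4 applies to a separable sampler if, for some dataset $\mathcal D$, the law $P_{\mathcal D}$ has a finite exponential moment and one of the following holds.*

*(i) The means of $P_{\mathcal D}$ and $Q_{\mathcal D}$ differ.*

*(ii) $P_{\mathcal D}\ne Q_{\mathcal D}$ and $\operatorname{tr}\operatorname{Cov}(P_{\mathcal D})\le\operatorname{tr}\Sigma_{\mathcal D}$.*

*(iii) The prior is Gaussian, and $P_{\mathcal D}$ is Gaussian with variance below $1/\lambda$ in some unit direction.*

**Tempering.** Raise the likelihood to a fixed positive power other than 1. After one purchase of a single offered item with scalar feature 1, the tempered mean is strictly increasing in that power. Hence (i) applies, with $K+1$ items.

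**Moment matching.** The Gaussian with the exact posterior mean and covariance falls under (ii). More generally, the posterior is the only separable sampler in case (a) whose total variance never exceeds the posterior's.

**Laplace approximation.** Under a Gaussian prior, suppose a single item with scalar feature 1 is bought in half of $n$ rounds. The Laplace variance is $1/(\lambda+n/4)$. For every fixed inflation factor, (iii) applies once $n$ is large. The inflation in [14] grows with $d$ and $T$, so it is not a fixed factor.

**Dilation.** Let $\widetilde\theta=\bar\theta_{\mathcal D}+a(\theta-\bar\theta_{\mathcal D})$ with $\theta\sim Q_{\mathcal D}$. This sampler is narrow and separable. For $0\le a<1$, (ii) applies. For $a\ge1$ and convex $f$, we have $f(\theta)\le a^{-1}f(\widetilde\theta)+(1-a^{-1})f(\bar\theta_{\mathcal D})$ and $f(\bar\theta_{\mathcal D})\le\mathbb Ef(\widetilde\theta)$, so case (a) holds.

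The proofs for this section are in Appendix D.

## 7 Discussions

For narrow samplers, the Bayesian regret of TS in MNL contextual bandits is governed by domination of the posterior on convex functions. A relaxed form of this condition characterizes polynomial regret from every history under bounded priors, and the exact form characterizes separable samplers. Since $K=1$ is allowed, the results also cover logistic bandits with item-dependent revenues.

The lower bounds are worst-case statements. Their constants can be very small for an accurate sampler, and in general their contexts depend on the observed choices. Remark 2 treats a case in which the contexts can be fixed in advance. We do not characterize the samplers that succeed under i.i.d. contexts, nor those with internal state, such as warm-started Markov chains. We also make no claim that a sampler satisfying exact convex order is cheaper to implement than posterior sampling.

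## References

[1] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *Electronic Journal of Statistics*, 11(2), 2017.

[2] S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5), 2019.

[3] S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. Thompson sampling for the MNL-Bandit. *COLT*, 2017.

[4] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

[5] Bounded-memory Dirichlet process posterior sampling: Logarithmic regret where parametric approximations stall. arXiv:2612.39248.

[6] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22(4), 1976.

[7] O. Chapelle and L. Li. An empirical evaluation of Thompson sampling. *NeurIPS*, 2011.

[8] X. Chen, Y. Wang, and Y. Zhou. Dynamic assortment optimization with changing contextual information. *JMLR*, 21, 2020.

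[9] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[10] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

[11] J. Lee and M.-h. Oh. Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*, 2024.

[12] J. Lee and M.-h. Oh. Improved online confidence bounds for multinomial logistic bandits. *ICML*, 2025.

[13] E. Mazumdar, A. Pacchiano, Y.-A. Ma, P. L. Bartlett, and M. I. Jordan. On Thompson sampling with Langevin algorithms. arXiv:2002.10002.

[14] M.-h. Oh and G. Iyengar. Thompson sampling for multinomial logit contextual bandits. *NeurIPS*, 2019.

[15] I. Osband, B. Van Roy, D. Russo, and Z. Wen. Deep exploration via randomized value functions. *JMLR*, 20, 2019.

[16] T. Perneczky, M. Abeille, and D. Janz. Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431.

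[17] M. Phan, Y. Abbasi-Yadkori, and J. Domke. Thompson sampling with approximate inference. *NeurIPS*, 2019.

[18] C. Qin, Z. Wen, X. Lu, and B. Van Roy. An analysis of ensemble sampling. *NeurIPS*, 2022.

[19] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

[20] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

[21] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2), 1965.

# Appendices

## A Proof of Theorem 1: Bayesian Regret Analysis

Set

$$s=4\alpha\ell,\qquad\beta=s\sqrt d,\qquad\delta=(MT)^{-2},\qquad G=\{\theta:\|\theta\|_\infty\le U\}.$$

Then $2U\le s$ and $\mathbb P(\theta^*\notin G)\le T^{-2}$. Until Section A.4, we condition on $\mathcal F_t$ and mostly drop the indices $t$ and $\mathcal D_t$.

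### A.1 Confidence Width for Expected Revenue

Let $\bar u_i=x_i^\top\bar\theta$. Call a utility vector $u$ *admissible* if, for all items $i,k$ including the outside option,

$$|(u_i-\bar u_i)-(u_k-\bar u_k)|\le\beta\|x_i-x_k\|_\Sigma.$$

Let $w_t(S)$ be the supremum of $|R(S,u)-R(S,\bar u)|$ over admissible $u$.

Call $\theta$ *good* if $|\theta-\bar\theta|_{\mathcal D}\le s$. Under both $P$ and $Q$, a draw fails to be good with probability at most $2e^{-4\ell}\le\delta^2$. The utility vector of a good parameter is admissible by Cauchy–Schwarz. If all $M$ draws are good, then $\widetilde u$ is also admissible, because $|\max_ja_j-\max_jb_j|\le\max_j|a_j-b_j|$.

Let $I_t(S)$ be the mutual information between $\theta\sim Q$ and a choice from $S$. Call the round *typical* if $Q(G)\ge1-c_0$, where $c_0\le1/4$ is a universal constant fixed in Section B.3.

**Lemma 4.** *In a typical round, every assortment satisfies*

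$$w_t(S)\le C\beta\sqrt{I_t(S)}+C\beta^2K^2e^{4U}I_t(S).$$

**Lemma 5.** *$\sum_{t=1}^T\mathbb E\,I_t(S_t)\le d\ell$.*

Fix a typical round and let $W=\mathbb E[w_t(S_t)\mid\mathcal F_t]$. Since $J(\widetilde u)=R(S_t,\widetilde u)$, the conditional regret equals

$$\underbrace{\mathbb E[J(\theta^*)-J(\widetilde u)]}_{\mathcal R^1_t}+\underbrace{\mathbb E[R(S_t,\widetilde u)-R(S_t,\theta^*)]}_{\mathcal R^2_t}.$$

### A.2 Bounding $\mathcal R^1_t$

Both $G$ and the set of good parameters have posterior mass above $1/2$. They therefore intersect, and $\|\bar\theta\|_\infty\le U+s$. Hence

$$1+\sup_{\theta'\in G}\|\theta-\theta'\|_\infty\le3s+|\theta-\bar\theta|_{\mathcal D}.$$

Fix $z\ge0$ and take $h$ from Lemma 2. At good parameters, $h\le4s(J-z)_+$. Assumption 3 gives $\mathbb E_P|\theta-\bar\theta|_{\mathcal D}^2\le4\alpha^2$. Since $J\le1$, the other parameters contribute at most $3s\delta^2+2\alpha\delta\le4s\delta$ to $\mathbb E_Ph$.

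Definition 1 now yields

$$\mathbb E_Q(J-z)_+\le Q(G^c)+\varepsilon_\Lambda+4s\Lambda\big(\mathbb E_P(J-z)_++\delta\big).\tag{2}$$

If the minimum in Definition 1 equals 1, (2) holds trivially.

Let $\widetilde\theta^{(0)}$ be a further independent draw from $P$. Put $Z_j=J(\widetilde\theta^{(j)})$ for $0\le j\le M$, and $Z=\max_{1\le j\le M}Z_j$. Lemma 1 gives $J(\widetilde u)\ge Z$. As $Z$ is independent of $\theta^*$ and $Z_0$, we may apply (2) with $z=Z$ and average:

$$\mathcal R^1_t\le Q(G^c)+\varepsilon_\Lambda+4s\Lambda\big(\mathbb E(Z_0-Z)_++\delta\big).$$

The variables $g_j=(Z_j-\max_{i\ne j}Z_i)_+$, $0\le j\le M$, have the same law, and at most one is positive. Also $g_0=(Z_0-Z)_+$ and $\sum_{j\ge1}g_j\le(Z-Z_0)_+$. Therefore

$$M\,\mathbb E(Z_0-Z)_+\le\mathbb E(Z-Z_0)_+\le\mathbb E\big(R(S_t,\widetilde u)-R(S_t,\widetilde\theta^{(0)})\big)_+\le2W+\delta.$$

The last step uses that all $M+1$ draws are good except with probability $(M+1)\delta^2\le\delta$. We conclude that

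$$\mathcal R^1_t\le Q(G^c)+\varepsilon_\Lambda+8s\frac\Lambda M\big(W+T^{-2}\big).\tag{3}$$

### A.3 Bounding $\mathcal R^2_t$

If $\theta^*$ and the $M$ draws are good, both utility vectors are admissible. Hence

$$\mathcal R^2_t\le2W+\delta.\tag{4}$$

### A.4 Combining the Results

We have $\mathbb E\,Q_{\mathcal D_t}(G^c)\le T^{-2}$. By Markov's inequality, a round is atypical with probability at most $T^{-2}/c_0$, and its regret is at most 1. Summing (3) and (4), and using Lemmas 4 and 5 with Cauchy–Schwarz, gives

$$\mathcal R_{\rm Bayes}(T)\le\sum_t\mathbb E\,\varepsilon_\Lambda(\mathcal D_t)+Cs\frac\Lambda M\Big(1+\beta\sqrt{Td\ell}+\beta^2K^2e^{4U}d\ell\Big).$$

Substituting $s$ and $\beta$ proves the bound. For a bounded prior, we used only that the initial law of $\theta^*$ has a log-concave density on $[-1,1]^d$. This holds from every starting dataset. ∎

## B Proofs of Lemmas for Theorem 1

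### B.1 Proof of Lemma 1

Let $y=R(S,u)$ and $S'=\{i\in S:r_i>y\}$. By (1),

$$y=\sum_{i\in S}(r_i-y)e^{u_i}\le\sum_{i\in S'}(r_i-y)e^{u_i'}.$$

Applying (1) again gives $R(S',u')\ge y$. ∎

### B.2 Proof of Lemma 2

Take $\theta'\in G$ and an assortment $S$ whose items all have $r_i\ge z$. Put $v_i=e^{x_i^\top\theta'}$ and define the affine function

$$a_{S,\theta'}(\theta)=\frac{\sum_{i\in S}(r_i-z)\,v_i\,\big(1+x_i^\top(\theta-\theta')\big)-z}{1+\sum_{i\in S}v_i}.$$

Its slope is $\sum_{i\in S}(r_i-z)p_i(S,\theta')x_i$, which has $\ell_1$ norm at most 1. Let $h$ be the supremum of zero and all these functions. The upper bound below shows that $h$ is finite, so $h\in\mathcal C$.

*Lower bound.* Suppose $\theta'\in G$ and $J(\theta')>z$, and let $S$ be optimal at $\theta'$. Every item of $S$ has $r_i\ge J(\theta')$, since otherwise removing it would raise the revenue by (1). So $a_{S,\theta'}$ is in the family, and $a_{S,\theta'}(\theta')=J(\theta')-z$.

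*Upper bound.* Fix $\theta$ and a member $a_{S,\theta'}$ of the family. Let $v_i'=v_i(1+x_i^\top(\theta-\theta'))_+$. Then

$$v_i'\le e^{x_i^\top\theta}\qquad\text{and}\qquad v_i'\le(1+\|\theta-\theta'\|_\infty)v_i.$$

Let $y$ be the revenue of $S$ under the utilities $\log v_i'$. The first inequality and Lemma 1 give $y\le J(\theta)$. Using $r_i\ge z$, identity (1) and the second inequality,

$$a_{S,\theta'}(\theta)\le(y-z)\,\frac{1+\sum_{i\in S}v_i'}{1+\sum_{i\in S}v_i}\le(1+\|\theta-\theta'\|_\infty)\,(J(\theta)-z)_+.$$

Taking the supremum completes the proof. ∎

### B.3 Proof of Lemma 4

All sums run over $i,k\in S\cup\{0\}$. We first prove the following claim. If, with $Q$-probability at least $1-c_0$, we have $p_i(S,\theta)\ge\pi_i\ge0$ for all $i$, then

$$I_t(S)\ge\frac1{32}\sum_{i,k}\pi_i\pi_k\|x_i-x_k\|_\Sigma^2.\tag{5}$$

Let $\theta,\theta'$ be independent draws from $Q$, with choice probabilities $p,p'$. Write $H^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$. Since $\mathrm{KL}\ge H^2$ and $H$ is a metric, $I_t(S)\ge\frac14\mathbb EH^2(p,p')$.

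Put $\xi_{ik}=(x_i-x_k)^\top(\theta-\theta')=\log\frac{p_ip_k'}{p_kp_i'}$. Lagrange's identity gives

$$H^2(p,p')\ge1-\Big(\sum_i\sqrt{p_ip_i'}\Big)^2=\frac12\sum_{i,k}\Big(\sqrt{p_ip_k'}-\sqrt{p_kp_i'}\Big)^2=2\sum_{i,k}\sqrt{p_ip_kp_i'p_k'}\,\sinh^2\frac{\xi_{ik}}4.$$

Let $E$ be the event that both draws satisfy the assumed lower bounds, so that $\mathbb P(E^c)\le2c_0$. On $E$, the last expression is at least $\frac18\sum_{i,k}\pi_i\pi_k\xi_{ik}^2$.

Each $\xi_{ik}$ is log-concave, so Borell's lemma gives $\mathbb E\xi_{ik}^4\le C(\mathbb E\xi_{ik}^2)^2$. For a small enough universal $c_0$, Cauchy–Schwarz then gives

$$\mathbb E[\xi_{ik}^2\mathbf 1_E]\ge\tfrac12\mathbb E\xi_{ik}^2=\|x_i-x_k\|_\Sigma^2.$$

This proves (5). Now let $\sigma=\max_{i\in S\cup\{0\}}\|x_i\|_\Sigma$.

*Case $\beta\sigma>1$.* The round is typical, so (5) applies with $\pi_i=e^{-2U}/(K+1)$. Keeping one term with $k=0$ gives $\sigma^2\le CK^2e^{4U}I_t(S)$. The result follows from $w_t(S)\le1<\beta^2\sigma^2$.

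*Case $\beta\sigma\le1$.* Let $\bar p_i=p_i(S,\bar u)$. Every admissible $u$ has $|u_i-\bar u_i|\le1$ on $S$, and hence $e^{-2}\bar p_i\le p_i(S,u)\le e^2\bar p_i$.

By Markov's inequality, $Q(\|\theta-\bar\theta\|_{\Sigma^{-1}}>\beta)\le s^{-2}$, which is at most $c_0$ when $C_0$ is large. So (5) applies with $\pi_i=e^{-2}\bar p_i$.

Let $u$ be admissible and $v=u-\bar u$. The segment from $\bar u$ to $u$ is admissible. Along it, the derivative of $R(S,\cdot)$ is the covariance of $r_i$ and $v_i$ under the current choice probabilities $p$. Since revenues lie in $[0,1]$, the square of this derivative is at most

$$\operatorname{Var}_p(v)=\frac12\sum_{i,k}p_ip_k(v_i-v_k)^2\le\frac{e^4\beta^2}2\sum_{i,k}\bar p_i\bar p_k\|x_i-x_k\|_\Sigma^2\le C\beta^2I_t(S).$$

Integrating along the segment completes the proof. ∎

### B.4 Proof of Lemma 5

Let $\mathcal H$ be the history of all $T$ rounds. Contexts and assortments are conditionally independent of $\theta^*$ given the past. By the chain rule, $\sum_t\mathbb EI_t(S_t)=I(\theta^*;\mathcal H)$.

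Let $\theta'=\theta^*+\zeta$, where $\zeta\sim\mathcal N(0,T^{-1}I_d)$ is independent of everything else. Then

$$I(\theta^*;\mathcal H)\le I(\theta^*;\theta')+I(\theta^*;\mathcal H\mid\theta').$$

The coordinates of $\theta^*$ have variance at most 1, so the first term is at most $\frac d2\log(1+T)$.

The second term is at most the expected KL divergence between the laws of $\mathcal H$ under $\theta^*$ and under $\theta'$. Each round contributes a Bregman divergence of the log-sum-exp function, which is at most $\frac12\max_i(x_{ti}^\top\zeta)^2\le\frac12\|\zeta\|_2^2$. The second term is therefore at most $d/2$.

Finally, $\frac d2(1+\log(1+T))\le d\ell$ for $T\ge2$. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Lemma 3

Set $\rho=e^{-B-1}$, $z=K\rho/(K+1)$ and $\tau_l'=\max\{\tau_l,-B-1\}$. The $K$ items of $S_0$ have feature zero and revenue $\rho$. Item $l$ has feature $x_l$ and revenue

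$$r_l=z+(\rho-z)e^{-\tau_l'}\le\frac K{K+1}+\frac1{K+1}=1.$$

Under every parameter, $S_0$ has revenue $z=K(\rho-z)$. In the numerator of (1), each item of $S_0$ contributes $\rho-z$, and item $l$ contributes $(\rho-z)e^{u_l-\tau_l'}$.

(i) If $f<0$ at all draws, then $\widetilde u_l<\tau_l\le\tau_l'$ for every $l$. The numerator of (1) is then negative for every assortment other than $S_0$.

(ii) Assume $f(\theta)>0$, and let $l$ attain the maximum, with $u_l=x_l^\top\theta$. Then

$$u_l-\tau_l'=\min\{f(\theta),\,u_l+B+1\}\ge\min\{f(\theta),1\}.$$

Replacing one item of $S_0$ by item $l$ raises the revenue by

$$\frac{(\rho-z)(e^{u_l-\tau_l'}-1)}{K+e^{u_l}}\ge\frac{e^{-2B-1}}{(K+1)^2}\min\{f(\theta),1\}.\qquad∎$$

We will use Lemma 3 as follows. Suppose the current dataset is $\mathcal D$ and $P_{\mathcal D}(f\ge0)\le1/(2MT)$. Repeat the context for at most $T$ rounds.

Generate $MT$ independent draws from $P_{\mathcal D}$ in advance, and let the algorithm use them for as long as its dataset is $\mathcal D$. With probability at least $1/2$, all of them have $f<0$. This event is independent of $\theta^*$ given the current history. On it, the algorithm offers $S_0$ in every round and the dataset never changes. We then say that the algorithm is *trapped*.

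### C.2 Proof of Theorem 2

Let $\Lambda=4MT$, and assume $\varepsilon=\varepsilon_\Lambda(\mathcal D)>0$. By monotone approximation, there is a nonnegative polyhedral $h$ with

$$\mathbb E_{Q_{\mathcal D}}h-\Lambda\,\mathbb E_{P_{\mathcal D}}h>\varepsilon/2.$$

Let $\mu=\mathbb E_{Q_{\mathcal D}}h$ and $f=h-\mu/2$. Then $\mu>\varepsilon/2$ and $\mathbb E_{P_{\mathcal D}}h<\mu/\Lambda$. Markov's inequality gives $P_{\mathcal D}(f\ge0)\le1/(2MT)$. So, under the context of Lemma 3 with $B=1$, the algorithm is trapped with probability at least $1/2$.

The function $h$ varies by at most 2 on $[-1,1]^d$, so $f_+\le\mu/2+2$ there. Also $\mathbb E_{Q_{\mathcal D}}f_+\ge\mu/2$. Hence

$$\mathbb E_{Q_{\mathcal D}}\min\{f_+,1\}\ge\frac{\mu/2}{\mu/2+2}\ge\frac\varepsilon9.$$

By Lemma 3(ii), the regret is at least $T\varepsilon/(18e^3(K+1)^2)$, and $18e^3<400$. ∎

### C.3 Proof of Theorem 3

For a bounded prior and fixed $K$, the $d^2$ term in Theorem 1 can be dropped up to polylogarithmic factors. If $T\ge d^2$, then $d^2\le d\sqrt T$. If $T<d^2$, the regret is at most $T\le d\sqrt T$. For a narrow sampler and $\Lambda\ge M$, we therefore have

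$$\mathcal R_M^\dagger(d,T)\le T\sup_{\mathcal D}\varepsilon_\Lambda(\mathcal D)+\frac\Lambda M\,\widetilde{\mathcal O}(d\sqrt T).\tag{6}$$

Assume (ii). Taking $M=1$ and $\Lambda=T^{1/4}$ in (6) gives (i). Taking $\Lambda=M=\lceil(Ad^aT)^{1/b}\rceil$ gives (iii).

Conversely, assume (i) or (iii). In either case there are $A,a,b,q>0$ and a sample size $M$ with

$$4MT\le(2dT)^q\qquad\text{and}\qquad\mathcal R_M^\dagger(d,T)\le Ad^aT^{1-b}.$$

Given $\Lambda\ge(4d)^q$, take $T=\lfloor\Lambda^{1/q}/(2d)\rfloor\ge\Lambda^{1/q}/(4d)$. Theorem 2 gives

$$\varepsilon_\Lambda(\mathcal D)\le\varepsilon_{4MT}(\mathcal D)\le400(K+1)^2Ad^a(4d)^b\Lambda^{-b/q}.$$

For $\Lambda<(4d)^q$, we have $\varepsilon_\Lambda(\mathcal D)\le1\le(4d)^b\Lambda^{-b/q}$. This proves (ii). ∎

## D Proofs for Separable Samplers

### D.1 Proof of Theorem 4

Let $\mathcal D_0$ have dimension $k$ and $n$ rounds. Write $P$ and $Q$ for its sampling distribution and posterior, and let $\gamma=\varepsilon_1(\mathcal D_0)/4$. Choose a polyhedral $g$ on $\mathbb R^k$, with $L$ pieces, such that

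$$\mathbb E_Qg-\mathbb E_Pg\ge3\gamma.$$

Let $p>0$ be the prior probability of the choices in $\mathcal D_0$ when its assortments are offered. Let $B=1+\mathbb E_Q\|\theta\|_\infty$. Set $m=\lceil A_1\log(2MT)\rceil$, where $A_1$ is large in terms of $P$, $Q$, $g$ and $\gamma$. Set $m'=\lceil2m/p\rceil$. For $A$ large enough, we have

$$m'k\le d,\qquad m'n\le T/2,\qquad L^m+K\le(2MT)^A.$$

*First phase.* Take $m'$ disjoint blocks of $k$ coordinates. For each block, present in turn the $n$ assortments of $\mathcal D_0$, with their features embedded in that block. Give every item revenue 1, and make no other item available. Revenue then increases strictly with each added item, so the algorithm offers all available items.

The prior is a product, so each block independently reproduces $\mathcal D_0$ with probability $p$. With probability at least $1/2$, at least $m$ blocks do so. Select $m$ of them, and denote the corresponding parts of $\theta$ by $\theta_{(1)},\dots,\theta_{(m)}$. If there are fewer than $m$, the remaining contexts are arbitrary.

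Under the posterior, the selected parts are i.i.d. with law $Q$. By separability, under the sampler they are i.i.d. with law $P$.

*Second phase.* Define

$$f(\theta)=\frac1m\sum_{j=1}^mg(\theta_{(j)})-\mathbb E_Pg-\gamma.$$

This function is polyhedral with $L^m$ pieces. Each of its slopes $x_l$ satisfies $|x_l^\top\theta|\le\frac1m\sum_j\|\theta_{(j)}\|_\infty$. Present the context of Lemma 3 for $f$ and $B$ in all remaining rounds.

Under $P$, the variable $g$ has a finite exponential moment. By Chernoff's bound, a draw from the sampler has $f\ge0$ with probability at most $e^{-bm}$, where $b>0$ depends only on $P$, $g$ and $\gamma$. For large $A_1$, this is at most $1/(2MT)$. So the algorithm is trapped with probability at least $1/2$.

Under the posterior, $f$ has mean at least $2\gamma$. By the law of large numbers, for large $A_1$, with probability at least $1/2$ we have both

$$f(\theta^*)\ge\gamma\qquad\text{and}\qquad\frac1m\sum_j\|\theta^*_{(j)}\|_\infty\le B.$$

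Given the first phase, this event is independent of being trapped. The second phase has at least $T/2$ rounds, and regret is nonnegative in every round. Lemma 3(ii) therefore gives

$$\mathcal R_{\rm Bayes}(T)\ge\frac18\cdot\frac T2\cdot\frac{\gamma\,e^{-2B-1}}{(K+1)^2}.$$

For a bounded prior, $B\le2$ and $64e^5<10^4$, which gives the stated $\eta$.

If the means of $P$ and $Q$ differ, take $g(\theta)=\pm\theta_j$ for a suitable coordinate and sign. Take $\gamma\in(0,1]$ at most one third of the gap in that coordinate. Then $L=1$, and every context has at most $K+1$ items. ∎

**Remark 2.** The contexts can be fixed in advance if the violation survives averaging over the choices. Precisely, fix a sequence of assortments in dimension $k$, and let $\bar P$ be the prior-predictive mixture of the resulting laws $P_{\mathcal D}$. Suppose $\bar P$ has a finite exponential moment and does not dominate $\nu^{\otimes k}$ in convex order.

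Run the proof with $P=\bar P$ and $Q=\nu^{\otimes k}$, using $m$ blocks and no selection. For large $A_1$, a union bound shows that the algorithm is trapped with probability at least $3/4$. The event for $\theta^*$ has probability at least $1/2$, so both occur with probability at least $1/4$, and the regret is again linear.

### D.2 Proof of Corollary 1

If convex order holds for every dataset, apply Theorem 1 with $\Lambda=M=1$. For a bounded prior, use (6). For a Gaussian prior, use $e^{4U}=e^{8\sqrt\ell}=(dT)^{o(1)}$.

Otherwise, Theorem 4 applies, because finite width implies a finite exponential moment.

For the last statement, (6) bounds the regret per round by $\bar\varepsilon+\widetilde{\mathcal O}(d/\sqrt T)=\bar\varepsilon+o(1)$. For each fixed $\mathcal D_0$ with positive deficiency, the condition of Theorem 4 eventually holds along the sequence. Every limit point is thus at least $10^{-4}\varepsilon_1(\mathcal D_0)/(K+1)^2$. Taking the supremum over $\mathcal D_0$ completes the proof. ∎

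### D.3 Proof of Corollary 2

In each case we show that $Q_{\mathcal D}\preceq_{\rm cx}P_{\mathcal D}$ fails.

(i) Linear functions and their negatives are convex, so convex order forces equal means.

(ii) If convex order held, Strassen's coupling would satisfy

$$\mathbb E\|\widetilde\theta-\theta\|_2^2=\operatorname{tr}\operatorname{Cov}(P_{\mathcal D})-\operatorname{tr}\Sigma_{\mathcal D}\le0.$$

This would give $P_{\mathcal D}=Q_{\mathcal D}$.

(iii) Let $v$ be a unit vector along which $P_{\mathcal D}$ has variance $\sigma^2<1/\lambda$. The likelihood of $n$ rounds is at least $(K+1)^{-n}e^{-2n\|\theta\|_2}$. Completing the square in the Gaussian prior gives, as $a\to\infty$,

$$\log\mathbb E_{Q_{\mathcal D}}e^{av^\top\theta}\ge\frac{a^2}{2\lambda}-\mathcal O(a),\qquad\text{whereas}\qquad\log\mathbb E_{P_{\mathcal D}}e^{av^\top\theta}=\frac{a^2\sigma^2}2+\mathcal O(a).$$

For large $a$, the convex function $e^{av^\top\theta}$ violates the order. ∎
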